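\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Proposition}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{asspt}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kg}{{\kappa_\gamma}}

\begin{document}
\title{How Many Neighbors Can a Radical Agent Afford?\\ Critical Degrees in Non-Bayesian Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In non-Bayesian social learning with imperfect signal structures, a radical agent overreacts to its signals but still learns the real state when left alone. We ask how much company such agents can tolerate. The answer depends on an index $\kappa\in(0,1)$ of the signal structure. Suppose that each agent divides a small social weight $\eps$ equally among $d$ neighbors. In a complete network, almost sure learning gives way to almost sure failure when $d$ is of order $(\eps^{\kappa}\log\log(1/\eps))^{-1/(1-\kappa)}$. If agents have few neighbors in common, the change occurs earlier, at order $(\eps^{\kappa}\log(1/\eps))^{-1/(1-\kappa)}$. Every regular network, whatever its size, lies between these extremes. For arbitrary weighted directed networks with high self-reliance, the spectral radius of an entrywise power of the influence weights decides the outcome up to a logarithmic factor, and this factor cannot be removed.
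\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{eople} who read too much into each piece of evidence are sometimes led far astray by a run of bad luck. Alone, they recover. In company, they may pass the error on first, and a listener's own bad luck may then enlarge it. Whether errors die out should therefore depend on how many people each person listens to.

The model of Jadbabaie et al.\ \cite{jmst} makes this issue precise. Each agent updates its belief by Bayes' rule and averages the result with the beliefs of its neighbors. Liu, Yan, Cheng and Zhao \cite{liu} allowed the likelihoods to be wrong and classified agents as conservative, radical or negative. Radical agents learn in isolation, but failed in their simulations on a network of 100 nodes. Proposition 4 of \cite{liu} asserts that networks of radical agents always fail. We show that this holds only beyond a threshold, and we locate the threshold. Our contributions are as follows:

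1. For every weighted directed network with high self-reliance, we give a reproduction number for false beliefs that decides between learning and failure up to a logarithm of the maximum degree (Proposition \ref{P:general}).

2. For $d$-regular networks with social weight $\eps$, we show that the transition occurs while $\eps^\kappa d^{1-\kappa}$ is between the orders $1/\log d$ and $1/\log\log d$ (Proposition \ref{P:regular}).

3. We show that both ends are attained, the first by networks with few common neighbors and the second by complete networks and ring lattices (Proposition \ref{P:extreme}). This determines their critical degrees up to constant factors (Proposition \ref{P:degree}).

\section{Related Literature}

With correct likelihoods, strongly connected networks learn under mild conditions \cite{jmst}, even with heterogeneous and time-varying aggregation rules \cite{oukaci}. In \cite{jmt}, the speed of arithmetic averaging is studied by linearization, and in \cite{kayaalp} it is identified with the Lyapunov exponent of a product of random matrices. In that setting the exponent is always negative. With wrong likelihoods and log-linear aggregation, radical agents learn on every strongly connected network \cite{nedic}. Fractional moments of misspecified likelihood ratios are used in \cite{frick} to test the stability of beliefs. None of these works gives a critical degree.

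The same random matrices describe populations migrating between patches. There the sign of the Lyapunov exponent decides persistence \cite{benaim}, and \cite{evans} approximates the exponent under fast migration. Our reduction to this sign follows the approach of \cite{jmt,kayaalp,benaim}. The contribution of this paper is to determine the sign under weak coupling, uniformly over networks of all sizes.

For two weakly coupled sites, the role of a moment index like $\kappa$ is known from \cite{dh,ggg}. For many sites, the closest analyses use trees \cite{ds,gueudre} or nonrigorous mean-field and random energy arguments \cite{velasco,bernard}. Arguments of that kind suggest our power law. We know of no earlier proof of it for general networks, and of no earlier prediction of the iterated logarithm in the critical size of a complete network.

Our proofs borrow three ideas. Fractional moments of a renewal decomposition come from pinning models \cite{dglt}. Tracking the drift of the overlap together with the logarithm of the total mass comes from directed polymers \cite{ch}. The logarithmic gain from retaining many descendants appears in the selection model of \cite{bdmm}.

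\section{Model, Assumptions and Main Question}

\subsection{Signal Structures}

There are $N\ge2$ agents and a finite set of states $\theta_m$, of which $\theta_r$ is real. At time $t\ge1$, agent $i$ observes a signal $\omega_{i,t}$ from a finite set. The signal has law $g$, but the agent believes that its law in state $\theta_m$ is $\ell^m$.

\begin{asspt}
The laws $g$ and $\ell^m$ are strictly positive and common to all agents. Signals are independent across agents and times. All initial beliefs $\mu_{i,0}(\theta_m)$ are positive.
\end{asspt}

For $m\neq r$, let $X^m_{i,t}=\ell^m(\omega_{i,t})/\ell^r(\omega_{i,t})$, and write $X^m$ for a generic copy.

\begin{asspt}\label{A:radical}
The agents are radical in the sense of \cite{liu}: $\E\log X^m<0$ for all $m\ne r$, and $\E X^m>1$ for some $m\ne r$.
\end{asspt}

\subsection{Learning Rule}

All agents have self-reliance $\gamma\in(0,1)$ and social weight $\eps=1-\gamma$. Agent $i$ gives weight $B_{ij}\ge0$ to agent $j$, where $B_{ii}=0$ and $\sum_jB_{ij}=\eps$. Its neighbors are the agents $j$ with $B_{ij}>0$. Beliefs follow the rule
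\begin{equation}\label{eq:rule}
\begin{split}
\mu_{i,t+1}(\theta_m)={}&\gamma\,\frac{\mu_{i,t}(\theta_m)\ell^m(\omega_{i,t+1})}{\sum_{m'}\mu_{i,t}(\theta_{m'})\ell^{m'}(\omega_{i,t+1})}\\
&+\sum_jB_{ij}\mu_{j,t}(\theta_m).
\end{split}
\end{equation}

\begin{asspt}
The network is strongly connected.
\end{asspt}

\begin{defn}
The network \textbf{learns} if, almost surely, $\mu_{i,t}(\theta_r)\to1$ for every $i$. It \textbf{fails} if, almost surely, this holds for no $i$.
\end{defn}

\subsection{Main Question}

\begin{question}\label{Q}
Given their self-reliance, how many neighbors can radical agents have and still learn? Does it matter how the links are arranged?
\end{question}

All constants below are positive and depend only on $g$ and the laws $\ell^m$. In particular, they do not depend on $N$, $B$ or $\gamma$. The values of $c$ and $C$ may change between occurrences.

\section{Individual Learning}

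We first measure how radical an agent is. Let
$$
\Phi(u)=\max_{m\ne r}\E\big[(X^m)^u\big].
$$
This function is log-convex and $\Phi(0)=1$. By Assumption \ref{A:radical}, it is less than $1$ for small $u>0$, while $\Phi(1)>1$.

\begin{defn}
The \textbf{index} $\kappa$ is the unique root of $\Phi(u)=1$ in $(0,1)$. For $\gamma>1/\Phi(1)$, the \textbf{discounted index} $\kg$ is the unique root of $\gamma^u\Phi(u)=1$ in $(0,1)$.
\end{defn}

An isolated agent multiplies its odds on $\theta_m$ against $\theta_r$ by $X^m$ at every step, so these odds tend to zero. By Cram\'er's ruin estimate \cite{feller}, the probability that the odds on some wrong state first grow by a large factor $x$ is of order $x^{-\kappa}$.

This suggests a rough answer to Question \ref{Q}. Among $d$ neighbors, the unluckiest enlarges a small error by about $d^{1/\kappa}$, and the error is passed on with weight $\eps/d$. Errors should thus survive when $\eps^\kappa d^{1-\kappa}$ is large. The next section shows that this heuristic gives the right power but misses a factor that depends on the network.

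\section{Social Learning}

\subsection{Arbitrary Networks}

\begin{defn}
The \textbf{reproduction number} $\rho$ is the spectral radius of the matrix with entries $B_{ij}^{\kg}$.
\end{defn}

\begin{theorem}\label{P:general}
There are constants $\eps_0,c,C$ such that, for $\eps\le\eps_0$, every network with at most $\Delta$ neighbors per agent
\begin{enumerate}[label=\alph*)]
\item learns if $\rho\le c/\log(2\Delta)$;
\item fails if $\rho\ge C$.
\end{enumerate}

Proof: \textnormal{See appendix.}
\end{theorem}

The spectral radius of $B$ itself is always $\eps$. The entrywise power makes $\rho$ sensitive to how thinly the agents spread their attention.

By part a), networks of bounded degree learn at a fixed self-reliance, however many agents they contain. Hence Proposition 4 of \cite{liu} does not hold as stated. Its proof shows that the expected belief in the real state decreases near a correct consensus. That does not exclude almost sure convergence, as the isolated radical agent already shows.

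\subsection{Regular Networks}

Call a network \emph{$d$-regular} if every agent has exactly $d$ neighbors and gives each the weight $\eps/d$. Links need not be reciprocal. Put
$$
R=\eps^\kappa d^{1-\kappa}.
$$
The next two propositions hold for every $\gamma\in(0,1)$.

\begin{theorem}\label{P:regular}
There are constants $d_0,c,C$ such that every $d$-regular network with $d\ge d_0$
\begin{enumerate}[label=\alph*)]
\item learns if $R\le c/\log d$;
\item fails if $R\ge C/\log\log d$.
\end{enumerate}

Proof: \textnormal{See appendix.}
\end{theorem}

Between these bounds, the arrangement of the links matters.

\begin{defn}
A $d$-regular network is
\begin{enumerate}[label=\alph*)]
\item \textbf{clustered} if it can be partitioned into groups of at most $d+1$ agents so that, for each group, all neighbors of its members lie in the union of at most three groups;
\item \textbf{dispersed} if any two distinct agents have at most $\sqrt d$ common neighbors.
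\end{enumerate}
\end{defn}

Complete networks are clustered. So is a ring in which everyone listens to the $d/2$ nearest agents on each side, as one sees by cutting it into arcs of lengths between $d/2$ and $d$. Hypercubes of dimension $d\geq4$ and undirected regular graphs without four-cycles are dispersed.

\begin{theorem}\label{P:extreme}
There are constants $d_0,c,C$ such that, for $d\ge d_0$,
\begin{enumerate}[label=\alph*)]
\item every clustered network learns if $R\le c/\log\log d$;
\item every dispersed network fails if $R\ge C/\log d$.
\end{enumerate}

Proof: \textnormal{See appendix.}
\end{theorem}

The intuition for the two factors is as follows. Runs of misleading signals of different magnitudes contribute equally to the spread of an error, because smaller runs are correspondingly more numerous. The number of useful magnitudes is the logarithm of the number of runs that can be amplified further by independent signals. In a dispersed network, this number of runs is a power of $d$. In a complete network, runs that peak together reach the same audience, so only runs that peak at different times count. There are only polylogarithmically many relevant times.

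Solving for $d$ answers Question \ref{Q}.

\begin{theorem}\label{P:degree}
For clustered and dispersed networks respectively, let
$$
d^*=\Big(\eps^\kappa\log\log\tfrac1\eps\Big)^{-\frac1{1-\kappa}},\qquad
d^*=\Big(\eps^\kappa\log\tfrac1\eps\Big)^{-\frac1{1-\kappa}}.
$$
There are constants $\eps_1,c,C$ such that, for $\eps\le\eps_1$, a network of either class learns if $d\le c\,d^*$ and fails if $d\ge C d^*$.

Proof: \textnormal{See appendix.}
\end{theorem}

\section{Considerations for Social Practice}

\subsection{Group Size and Organization}

The radical agents simulated in \cite{liu} have $g=(0.8,0.2)$, $\ell^r=(0.9,0.1)$ and one alternative $\ell^m=(0.1,0.9)$. The equation $0.8\cdot9^{-\kappa}+0.2\cdot9^\kappa=1$ gives $\kappa=\log2/\log3$. The largest complete group of these agents that learns therefore has size $\eps^{-\kappa/(1-\kappa)+o(1)}$, where $\kappa/(1-\kappa)\approx1.71$.

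A moderator greatly increases this size. In a star whose center divides its weight equally among $n$ leaves, $\rho=\eps^{\kg}n^{(1-\kg)/2}$. Since $\kg\to\kappa$ as $\eps\to0$, Proposition \ref{P:general} puts the transition at $n=\eps^{-2\kappa/(1-\kappa)+o(1)}$. This is roughly the square of the critical size of a complete group.

\subsection{Adjustment Strategies}

In \cite{liu}, agents are advised to avoid overconfidence by giving more weight to their neighbors, which helps negative agents among conservative ones. In a population of radical agents, the same adjustment can destroy learning. Such agents can restore it by raising their self-reliance or, if that is already high, by listening to fewer people. Moreover, among regular networks of large degree, close-knit communities tolerate the most social influence up to a constant factor, and dispersed networks tolerate the least.

\section{Conclusion}

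Radical agents can afford a number of neighbors that grows as a power of $1/(1-\gamma)$. In regular networks, the signal structure alone fixes the exponent, and the topology contributes a correction between an iterated logarithm and a logarithm. Our thresholds are asymptotic and their constants are not identified. We have also not measured how large the errors are when learning fails. These questions, and populations with unequal indices, remain for future work.

\section*{Appendix: Proofs}

We first collect estimates for one agent and reduce learning to the sign of a Lyapunov exponent. We then bound this exponent from above and prove Proposition \ref{P:general}. Two lower bounds for regular networks complete the other proofs.

\subsection{Auxiliary Estimates for One Agent}

By convexity, $\log\Phi(u)\ge c(u-\kappa)$ for $u\ge\kappa$. Since $\log\Phi(\kg)=\kg\log(1/\gamma)$, for small $\eps$ we have
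\begin{equation}\label{eq:kappa}
\kappa\le\kg\le\kappa+C\eps.
\end{equation}
Choose $\eps_0\le1/2$ so that $\kg$ exists and is at most $\min\{3\kappa/2,(1+\kappa)/2\}$ for $\eps\le\eps_0$. We will decrease $\eps_0$ once more, in Lemma \ref{L:reduce}.

For $\eps\le\eps_0$ and $m\ne r$, put $\xi=(\gamma X^m)^{\kg}$, and define $\xi_{i,t}$ likewise. Fix an integer constant $b\ge2$ such that $X^m$ and $\xi$ always lie in $[1/b,b]$. We have $\E\xi\le1$ and $\E\xi^{1/2}\le\Phi(\kg/2)\le e^{-c_0/2}$ for a constant $c_0$. By log-convexity,
\begin{equation}\label{eq:moment}
\E\xi^{1-\eta}\le e^{-c_0\eta}\qquad(0\le\eta\le1/2).
\end{equation}
Call $m$ \emph{critical} if $\E\xi=1$. At least one $m$ is critical. For such $m$,
\begin{equation}\label{eq:spread}
\sqrt{\operatorname{Var}\xi}\ge\E(1-\xi)_+\ge1-\E\xi^{1/2}\ge c.
\end{equation}
Let $Z_0=1,Z_1,Z_2,\dots$ be the partial products of independent copies of $\xi$.

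\begin{lemma}\label{L:walk}
Let $\eps\le\eps_0$.
\begin{enumerate}[label=\alph*)]
\item For all $x>0$, $\sum_n\PP(x<Z_n\le ex)\le C/x$.
\item If $m$ is critical and $h\ge2$, then $Z$ reaches $[h,\infty)$ before falling below $1$ with probability at least $c_1/h$, for a constant $c_1$.
\item If $m$ is critical and $h\ge2$, then for each $n$ the probability that $Z$ first reaches $[h,\infty)$ at step $n$ is at most $C/(h\sqrt{\log h})$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) The supermartingale $Z$ ever exceeds $x$ with probability at most $1/x$. From its first visit to $(x,ex]$ on, the expected number of visits is at most $\sum_n\PP(Z_n>1/e)\le e^{1/2}\sum_ne^{-c_0n/2}$.

b) Let $\tau$ be the exit time from $[1,h)$, which is finite because $Z_n\to0$. The stopped martingale is bounded by $bh$, so $\E Z_\tau=1$. Therefore
$$
bh\,\PP(Z_\tau\ge h)\ge\E(Z_\tau-1)_+=\E(1-Z_\tau)_+\ge\E(1-\xi)_+,
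$$
and \eqref{eq:spread} applies.

c) The event requires $n\ge\log_bh$ and $h\le Z_n<bh$. Its probability is at most $h^{-1}\tilde\PP(h\le Z_n<bh)$, where $\tilde\PP$ has density $Z_n$. Under $\tilde\PP$, the increments of $\log Z$ are i.i.d.\ and bounded by $\log b$, with variance at least $b^{-3}\operatorname{Var}\xi\ge c$. The Berry--Esseen theorem bounds the last probability by $C/\sqrt n$.
\end{proof}

\subsection{Reduction to a Linear System}

Let $M^m_t=\gamma\operatorname{diag}(X^m_{1,t},\dots,X^m_{N,t})+B$, and let $\|\cdot\|$ denote the sum of the entries of a nonnegative vector or matrix. We drop $m$ when it is fixed. By the Furstenberg--Kesten theorem \cite{fk},
$$
\lambda_m=\lim_{t\to\infty}t^{-1}\log\|M_t^m\cdots M_1^m\|
$$
exists almost surely and in mean, and is deterministic. The reversed product $M_1\cdots M_t$ has the same law for each $t$, and hence the same exponent.

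\begin{lemma}\label{L:reduce}
If some $\lambda_m>0$, the network fails. If $\eps\le\eps_0$ and all $\lambda_m<0$, it learns.
\end{lemma}

\begin{proof}
Let $\mathcal E_t=\sum_i(1-\mu_{i,t}(\theta_r))$. By \eqref{eq:rule}, for each $\delta>0$ there is $\delta'>0$ such that $\mathcal E_t\le\delta'$ implies, entrywise and for all $m\ne r$,
\begin{equation}\label{eq:lin}
e^{-\delta}M^m_{t+1}\mu_t(\theta_m)\le\mu_{t+1}(\theta_m)\le e^{\delta}M^m_{t+1}\mu_t(\theta_m).
\end{equation}

Suppose that $\lambda_m>0$. If one agent's beliefs in the wrong states vanish, then by \eqref{eq:rule} so do those of its neighbors, and so $\mathcal E_t\to0$. Then \eqref{eq:lin} holds with $\delta=\lambda_m/2$ from some time on. Since all beliefs are positive, it forces $\|\mu_t(\theta_m)\|\to\infty$ outside a null set. This is impossible, so the network fails.

Now suppose that all $\lambda_m<0$. Take $\delta=\min_m|\lambda_m|/3$. Choose $H$ so that, with probability at least $1/2$, $\|M^m_t\cdots M^m_1\|\le He^{-2\delta t}$ for all $t\ge0$ and $m\ne r$. On this event, if $\mathcal E_0\le\delta'/H$, induction with \eqref{eq:lin} gives $\mathcal E_t\le\delta'e^{-\delta t}$. So from a neighborhood of the correct consensus, beliefs converge to it with probability at least $1/2$.

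It remains to reach this neighborhood. Put $o^m_{i,t}=\mu_{i,t}(\theta_m)/\mu_{i,t}(\theta_r)$ and $\bar o_t=\max_{i,m\ne r}o^m_{i,t}$. Dropping the social term from $\mu_{i,t+1}(\theta_r)$ gives
\begin{equation}\label{eq:odds}
o^m_{i,t+1}\le X^m_{i,t+1}o^m_{i,t}+C\eps\Big(\min\{1,\bar o_t\}+\sum_{m'\ne r}o^{m'}_{i,t}\Big).
\end{equation}
Thus $O_{i,t}=\sum_{m\ne r}(o^m_{i,t})^{\kappa/2}$ satisfies
$$
\E O_{i,t+1}\le\big(\Phi(\kappa/2)+C\eps^{\kappa/2}\big)\E O_{i,t}+C.
$$
For small $\eps_0$ the coefficient is less than $1$. By Fatou's lemma, $\liminf_t\bar o_t<\infty$ almost surely.

By the law of large numbers, there is a fixed finite string of signals along which the product of the ratios $\ell^m/\ell^r$ is at most $1/4$ for every $m\ne r$. If all agents observe this string, then by \eqref{eq:odds} $\bar o$ is multiplied by at most $1/4+C\eps$. This is at most $1/2$ for small $\eps_0$. Any fixed number of repetitions has positive probability. Hence, for each $x$, the conditional probability of $\{\mathcal E_s\to0\}$ given the history at time $t$ is bounded away from zero on $\{\bar o_t\le x\}$, uniformly in $t$. By L\'evy's zero--one law, this conditional probability converges to the indicator of the event. The indicator is therefore $1$ almost surely.
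\end{proof}

\subsection{An Upper Bound}

\begin{lemma}\label{L:upper}
Let $\eps\le\eps_0$. Partition the agents into groups of size at most $q$, so that the neighbors of each group lie in at most $k$ groups. For groups $I,J$, put $\bar B_{IJ}=\max_{i\in I,j\in J}B_{ij}$, and let $\bar\rho$ be the spectral radius of $[\bar B_{IJ}^{\kg}]$. There is a constant $c$ such that
$$
q\bar\rho\le c/\log\big(2k\log(3q)\big)
$$
implies $\lambda_m<0$ for all $m\ne r$.
\end{lemma}

\begin{proof}
Fix $m$ and set
$$
n_1=\lceil1+c_0^{-1}\log q\rceil,\quad \eta=\frac1{2+\log(kn_1)},\quad u=(1-\eta)\kg.
$$
Let $\phi_n$ be the $u$-th moment of a sum of $q$ independent copies of $Z_n^{1/\kg}$. We claim that
\begin{equation}\label{eq:phi}
\sum_{n\ge0}\phi_n\le Cq^{1-\eta}n_1^\eta/\eta.
\end{equation}
Put $h=q/n_1$. Subadditivity of $x^u$ and Jensen's inequality give
$$
\phi_n\le\big(q\,\E[Z_n^{1/\kg};Z_n\le h]\big)^u+q\,\E[Z_n^{1-\eta};Z_n>h].
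$$
Apply Lemma \ref{L:walk}a) to the intervals $(he^j,he^{j+1}]$. Since $1/\kg-1\ge c$, summing geometric series gives
\begin{align*}
\textstyle\sum_n\E[Z_n^{1/\kg};Z_n\le h]&\le Ch^{1/\kg-1},\\
\textstyle\sum_n\E[Z_n^{1-\eta};Z_n>h]&\le Ch^{-\eta}/\eta.
\end{align*}
By H\"older's inequality,
$$
\sum_{n<n_1}\phi_n\le n_1^{1-u}\big(Cqh^{1/\kg-1}\big)^u+\frac{Cqh^{-\eta}}{\eta}\le\frac{Cq^{1-\eta}n_1^\eta}{\eta}.
$$
Also $\phi_n\le qe^{-c_0\eta n}$ by \eqref{eq:moment}, so the terms with $n\ge n_1$ sum to at most $Cq^{1-\eta}/\eta$. This proves \eqref{eq:phi}.

Let $x_0$ be the all-ones vector, $x_t=M_tx_{t-1}$ and $x_{I,t}=\sum_{i\in I}x_{i,t}$. Put $Y_{I,t,n}=\sum_{i\in I}\prod_{s=t-n+1}^t\gamma X^m_{i,s}$. Iterating the diagonal part of the recursion gives
$$
x_{I,t}\le Y_{I,t,t}+\sum_{n<t}Y_{I,t,n}\sum_J\bar B_{IJ}\,x_{J,t-n-1}.
$$
Here $Y_{I,t,n}$ is independent of $x_{t-n-1}$, and $\E Y_{I,t,n}^u\le\phi_n$.

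The matrix $[\bar B_{IJ}^{\kg}]$ is irreducible. Let $v$ be its right Perron vector, with smallest entry $1$. H\"older's inequality gives
$$
\sum_J\bar B_{IJ}^uv_J^{1-\eta}\le\alpha v_I^{1-\eta},\qquad\alpha=\bar\rho^{1-\eta}k^\eta.
$$
Hence $U_t=\max_I\E[x_{I,t}^u]/v_I^{1-\eta}$ satisfies
$$
U_t\le\phi_t+\alpha\sum_{n<t}\phi_nU_{t-n-1}.
$$
By \eqref{eq:phi} and $(kn_1)^\eta\le e$, we have $\alpha\sum_n\phi_n\le C(q\bar\rho)^{1-\eta}/\eta$. The hypothesis gives $q\bar\rho\le c'\eta$, where $c'<1$ is as small as we wish. Since $\eta\le1/2$ and $\eta^{-\eta}\le2$, we get $\alpha\sum_n\phi_n\le2C\sqrt{c'}<1$.

As $\phi_n$ decays exponentially, there is $z>1$ with $\alpha\sum_n\phi_nz^{n+1}<1$. By induction, $z^tU_t$ is bounded. Jensen's inequality now gives $u\lambda_m\le-\log z<0$.
\end{proof}

\subsection{Proof of Proposition \ref{P:general}}

\begin{proof}
Part a) follows from Lemmas \ref{L:reduce} and \ref{L:upper} with $q=1$ and $k=\Delta$.

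For b), fix a critical $m$, put $\sigma^2=\operatorname{Var}\xi$, and let $v$ be the right Perron vector of $[B_{ij}^{\kg}]$. For a nonzero row vector $z\ge0$, define
$$
\Sigma=\sum_jz_j^{\kg}v_j,\qquad p_j=\frac{z_j^{\kg}v_j}{\Sigma},\qquad Q=\sum_jp_j^2.
$$
Choose $C_1$ so that $\log(1+x)\ge x-C_1x^2$ whenever $1+x\in[1/b,b]$. Put
$$
F(z)=\log\Sigma+(2C_1+2)Q,\qquad\delta=\sigma^2/(4b^3).
$$
We define a step $z\mapsto z'\le zM_t$ that increases $F$ in expectation.

If $\max_jp_j\le\delta$, take $z_j'=\gamma X^m_{j,t}z_j$. Then $\Sigma'=\Sigma(1+W)$, where $W=\sum_jp_j(\xi_{j,t}-1)$ has mean $0$ and variance $\sigma^2Q$. So $\E\log(\Sigma'/\Sigma)\ge-C_1\sigma^2Q$. Since $(1+W)^{-2}\ge1-2W$,
\begin{align*}
\E Q'&\ge\sum_jp_j^2\,\E[\xi_{j,t}^2(1-2W)]\\
&\ge(1+\sigma^2)Q-2b^3\sum_jp_j^3\ge(1+\sigma^2/2)Q.
\end{align*}
Thus $\E F(z')-F(z)\ge\sigma^2Q\ge\sigma^2/N$.

Otherwise pick $i$ with $p_i>\delta$ and take $z_j'=z_iB_{ij}$. Then $\Sigma'=\rho p_i\Sigma$, so
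$$
F(z')-F(z)\ge\log(\delta\rho)-2C_1-2.
$$
By \eqref{eq:spread}, this is at least $1$ once $\rho$ exceeds a constant.

Iterating gives vectors $z_t\le z_0M_1\cdots M_t$ for which $\E F(z_t)$ grows at least linearly. Since $F(z)-\kg\log\|z\|$ is bounded above, $\lambda_m>0$. Lemma \ref{L:reduce} completes the proof.
\end{proof}

\subsection{Lower Bounds for Regular Networks}

In a $d$-regular network, $\rho=d(\eps/d)^{\kg}$. The threshold $d_0$ is always chosen after the other constants.

\begin{lemma}\label{L:branch}
Consider a $d$-regular network with $d\ge d_0$ and $\eps\le\eps_0$. Put $\Lambda=\log d$ (general case) or, if the network is dispersed, $\Lambda=d$ (dispersed case). There is a constant $C$ such that $\rho\log\Lambda\ge C$ implies $\lambda_m>0$ for every critical $m$.
\end{lemma}

\begin{proof}
Set $L=\lfloor\frac1{20}\log_b\Lambda\rfloor$ and
$$
K=20,\quad a=\frac{1-e^{-c_0/2}}{4K},\quad d'=\lfloor ad\rfloor,\quad C_*=\frac{4b}{ac_1}.
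$$
With a suitable $C$, the hypothesis gives $\rho\ge C_*/L$. Fix an agent $i_0$ and put $y_{j,t}=L\,[(M_1\cdots M_t)_{i_0j}]^{\kg}$. Then
\begin{equation}\label{eq:y}
y_{j,t+1}\ge\xi_{j,t+1}y_{j,t},\qquad y_{j,t+1}\ge\frac{C_*}{Ld}\,y_{i,t},
\end{equation}
where the second inequality holds whenever $j$ is a neighbor of $i$. We construct a growing particle system and then fit it below $y$.

\emph{Step 1: the particle system.} It consists of sources and walkers, and evolves as follows.
\begin{itemize}
\item At time $0$ there is one source, of generation $0$ and weight $L$.
\item A source of generation $k<3L$ and weight $w$ at time $t$ creates, at time $t+1$, a \emph{brood} of $d'$ walkers. They have generation $k+1$, age $0$ and weight $wC_*/(Ld)$.
\item At each later step, a living walker's weight is multiplied by a fresh copy of $\xi$. The walker dies when its weight falls below its initial weight.
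\item For each integer $l$ with $L<l\le2L$, a walker of generation $k$ \emph{arrives at level $l$} when its weight is first at least $b^{k-l}$. The first $b^l$ arrivals of generation $k$ at level $l$ each produce, at that moment, a source of generation $k$ and weight $b^{k-l}$. Ties are broken in a fixed order, and the walker continues in any case.
\end{itemize}
There are at most $1+6Lb^{2L}\le d^{1/8}$ sources. Those of generation $k$ have total weight at most $Lb^k$. Call generation $k$ \emph{full} if equality holds, as it does for $k=0$.

We may equivalently attach an independent copy of $Z$ to each potential walker in advance. Given the trajectories of generations below $k$, the birth times and initial weights in generation $k$ are then fixed, and its trajectories are independent.

A walker of generation $k$ created by a source of weight $w\le Lb^{k-1}$ arrives at level $l$ when it has grown by the factor
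$$
h=\frac{Ld\,b^{k-l}}{C_*w}\ge\frac{d\,b^{-2L}}{C_*}\ge\sqrt d.
$$
Summing over the walkers of generation $k$ gives
\begin{equation}\label{eq:sumh}
\sum\frac1h\le\frac{C_*d'}{bd}\,b^l,
\end{equation}
with equality if generation $k-1$ is full. Since $\xi\le b$, a walker arrives at no more than one level per step.

\emph{Step 2: three likely events.} We show that each of the following holds with probability $1-O((\log d)^{-3})$.

(i) \emph{All generations up to $3L$ are full.} Condition on the generations below $k$, and suppose that generation $k-1$ is full. The number of arrivals of generation $k$ at level $l$ is a sum of independent indicators. By Lemma \ref{L:walk}b) and \eqref{eq:sumh}, its mean is at least $2b^l$. By Chernoff's bound, it is less than $b^l$ with probability at most $\exp(-b^L/4)$. A union bound over the $3L^2$ pairs $(k,l)$ suffices, because $b^L\ge(\log d)^{1/20}/b$.

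(ii) \emph{No walker is alive at age $n_0=\lceil6c_0^{-1}\log d\rceil$, and at each age $n$ every brood has at most $d'e^{-c_0n/2}+d^{3/4}$ living members.} By \eqref{eq:moment}, a walker is alive at age $n$ with probability at most $e^{-c_0n/2}$. Chebyshev's inequality and a union bound show that (ii) fails with probability at most $d^{9/8-3}+n_0d^{1/8-1/2}$. On (ii), all sources occur by time $T=3Ln_0=O((\log d)^2)$.

(iii) \emph{In the general case, at most $K$ sources occur at any one time $t\le T$.} Let $J_{k,t}$ count the walkers of generation $k$ that arrive at some level at time $t$. Given the earlier generations, this is a sum of independent indicators. By Lemma \ref{L:walk}c) and \eqref{eq:sumh}, its mean is at most
$$
Cb^{2L}/\sqrt{\log d}\le C(\log d)^{-2/5}.
$$
Put $z=(\log d)^{1/4}$. Since $L=O(\log\log d)$, conditioning on one generation after another gives
$$
\E z^{\sum_kJ_{k,t}}\le\exp\big(CLz(\log d)^{-2/5}\big)\le2.
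$$
Hence $\PP(\sum_kJ_{k,t}>K)\le2(\log d)^{-5}$. Now sum over $1\le t\le T$.

\emph{Step 3: placement in the network.} Put the first source at $i_0$. When a source occurs at agent $i$ at time $t$, assign its brood to $d'$ distinct neighbors of $i$, chosen by a fixed rule. Avoid agents that hold a living walker at time $t$, and agents already assigned to another brood for time $t+1$. A walker stays at its agent $j$, produces its sources there, and uses $\xi_{j,s}$ as its multiplier at each time $s$ after its birth.

Assignments depend only on the past, and living walkers occupy distinct agents. The multipliers are therefore fresh independent copies of $\xi$, and the system has the law described in Step 1. If an assignment is ever impossible, continue the system with auxiliary independent multipliers. Until then, by \eqref{eq:y}, any walker or source at $j$ at time $t$ has weight at most $y_{j,t}$.

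We claim that on the events of Step 2 every assignment is possible. Consider a source at $i$, and suppose that all earlier assignments succeeded. In the general case, at most $K$ broods share a birth time. So the number of agents to avoid is at most
$$
Kd'+Kd'\sum_{n\ge0}e^{-c_0n/2}+d^{1/8}d^{3/4}\le d/2+d^{7/8}.
$$
In the dispersed case, at most one source occurs at $i$ at any time, so the same bound covers the broods created from $i$. Each other brood lies among the neighbors of a different agent, and so occupies at most $\sqrt d$ neighbors of $i$. These broods add at most $d^{5/8}$ in total. In both cases at least $d/4\ge d'$ neighbors of $i$ remain available, which proves the claim.

\emph{Step 4: iteration.} A source of generation $3L$ has weight at least $b^L\ge eL$. Let $\tau$ be the first time at which $\max_jy_{j,t}\ge eL$, capped at $T$, and put $G=\log(\max_jy_{j,\tau}/L)$. We have shown that $G\ge1$ with probability $1-O((\log d)^{-3})$. By \eqref{eq:y}, $G\ge-T\log b$ always. Since $T=O((\log d)^2)$, it follows that $\E G\ge1/2$ for every choice of $i_0$.

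Restart at time $\tau$ from an agent attaining the maximum, and repeat. This gives stopping times $n\le\tau_n\le nT$ with
$$
\kg\log\|M_1\cdots M_{\tau_n}\|\ge G_1+\dots+G_n.
$$
The $G_j$ are bounded and have conditional means at least $1/2$. The strong law for bounded martingale differences gives $\kg\lambda_m\ge1/(2T)>0$.
\end{proof}

\begin{lemma}\label{L:strong}
In a $d$-regular network with $d\ge d_0$ and $\eps\ge\eps_0$, some $\lambda_m$ is positive.
\end{lemma}

\begin{proof}
Fix $m$ with $\E X^m>1$. For a probability row vector $p$, put $W=\sum_jp_jX^m_{j,t}$. By concavity,
$$
\log\|pM_t\|=\log(\eps+\gamma W)\ge\gamma\log W.
$$
The variable $W$ lies in $[1/b,b]$, has mean $\E X^m$, and has variance at most $b^2\max_jp_j$. So there are constants $\delta,c_2$ such that $\E\log\|pM_t\|\ge c_2\gamma$ whenever $\max_jp_j\le\delta$. Moreover, $p'=pM_t/\|pM_t\|$ satisfies
$$
\max_jp_j'\le b^2\gamma\max_jp_j+b/d.
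$$

If $\gamma\le1/(2b^2)$, start from the uniform vector. The bound $\max_jp_j\le2b/d\le\delta$ is preserved, so $\lambda_m\ge c_2\gamma$.

Otherwise, fix an integer constant $n$ with $c_2n/(2b^2)\ge1+\log(1/\eps_0)$, and work in blocks of $n+1$ steps. In the first step of each block, replace $M_t$ by the smaller matrix $B$. This multiplies the norm by $\eps\ge\eps_0$ and leaves $\max_jp_j\le1/d$. During the next $n$ steps, $\max_jp_j\le(2b^2)^n/d\le\delta$. Each block thus raises the expected logarithm of the norm by at least $1$.
\end{proof}

\subsection{Proofs of Propositions \ref{P:regular}, \ref{P:extreme} and \ref{P:degree}}

\begin{proof}[Proof of Propositions \ref{P:regular} and \ref{P:extreme}]
In both parts a), we have $R\le1$, so $\eps\le\eps_0$ for large $d_0$. Then $\rho\le R$ by \eqref{eq:kappa}, and Proposition \ref{P:regular}a) follows from Proposition \ref{P:general}a). For a clustered network, take $q=d+1$ and $k=3$ in Lemma \ref{L:upper}. Then
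$$
q\bar\rho\le3(d+1)(\eps/d)^{\kg}\le6R,
$$
so Lemmas \ref{L:upper} and \ref{L:reduce} give Proposition \ref{P:extreme}a).

For both parts b), by Lemma \ref{L:reduce} it suffices to find a positive exponent. If $\eps\ge\eps_0$, use Lemma \ref{L:strong}. If $1/\log d\le\eps<\eps_0$, then $\rho\ge d^{(1-\kappa)/2}/\log d$, and Lemma \ref{L:branch} applies for large $d_0$. In the remaining case, $\eps<1/\log d$ and \eqref{eq:kappa} give
$$
\rho/R=(\eps/d)^{\kg-\kappa}\ge\exp\big(-C\eps\log(d/\eps)\big)\ge c.
$$
Lemma \ref{L:branch} then applies with $\Lambda=\log d$ for Proposition \ref{P:regular}b), and with $\Lambda=d$ for Proposition \ref{P:extreme}b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:degree}]
For small $\eps$, all networks with $d<d_0$ learn by Proposition \ref{P:general}a). For $d\ge d_0$, both $R\log\log d$ and $R\log d$ increase with $d$. Fix $x>0$, put $d=xd^*$, and let $\eps\to0$. In the clustered case, $R\log\log d\to x^{1-\kappa}$. In the dispersed case, $R\log d\to x^{1-\kappa}\kappa/(1-\kappa)$. Apply Propositions \ref{P:regular} and \ref{P:extreme} with one small and one large value of $x$.
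\end{proof}

\end{document}
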